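# The Price of Tuning a Sparse Projection Test: Sharp Exponents for Gaussian Responses with Known Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse projection regression model (SPReM) of Sun, Zhu, Liu and Ibrahim (2015) tests a covariate effect on $q$ responses along an $L_1$-penalized direction, and selects the penalty to favor rejection. This paper determines how much type I error such a selection can create when it is made on the data being tested. We consider a rank-one hypothesis, Gaussian errors with known covariance, and $p$-values calibrated exactly for each fixed penalty. Over the bandable covariance class used in the theory of SPReM, the largest nominal level that keeps the true size at most 5% for every selection rule is $(\log q)^{-1+o(1)}$. Over all positive definite correlation matrices, it is $q^{-1/2+o(1)}$. The second result rests on an explicit ill-conditioned example, in which penalties within a factor $1+o(1)$ of one another act like almost $\sqrt q$ separate tests. Both lower bounds on the size carry over to the wild bootstrap two-sample test when the sample size tends to infinity before $q$.

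**Keywords:** bandable covariance; lasso path; multiplicity; projection regression; tuning parameter; type I error

## 1 Introduction

An imaging genetics study may relate one genetic marker to thousands of brain measurements. Testing the measurements separately costs a multiplicity factor of up to $q$, the number of responses. SPReM (Sun et al., 2015) avoids separate tests by estimating a sparse combination of the responses and reporting one $p$-value for that combination.

We consider the multivariate linear model and hypotheses

$$\mathbf y_i=\mathbf B^T\mathbf x_i+\mathbf e_i,\qquad H_0:\mathbf{CB}=\mathbf 0\quad\text{v.s.}\quad H_1:\mathbf{CB}\ne\mathbf 0,\tag{1}$$

where $\mathbf C$ is a row vector and $\mathbf e_1,\dots,\mathbf e_n$ are independent $N(0,\Sigma)$ vectors in $\mathbb R^q$.

The SPReM direction depends on a penalty $\lambda$. In their equation (27), Sun et al. choose $\lambda$ to maximize the rejection rate, reasoning that the null behavior of the statistic should depend little on $\lambda$. Their evidence for type I error control comes from simulations. We ask what guarantee is possible when $\lambda$ is selected on the data being tested. There are three difficulties: (i) the penalty ranges over a continuum, (ii) the direction has no closed form for correlated responses, and (iii) each penalty has its own null distribution.

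Searching over a family of tests is a classical subject (Darling and Erdős, 1956; Davies, 1977; Miller and Siegmund, 1982). The closest results concern a search over coordinatewise thresholds, which costs a logarithmic factor for independent or weakly dependent coordinates (Donoho and Jin, 2004; Zhong et al., 2013). Those statistics are sums of functions of single coordinates, whereas the SPReM statistic couples all coordinates through an optimization problem.

In regression, Berk et al. (2013) studied the worst case over designs of a search through all submodels, and Voorman et al. (2014) studied lasso-based tests at a given penalty. Bellec and Zhang (2021) bounded the fluctuations of the lasso model size at a given penalty. To our knowledge, the worst-case cost of searching among separately calibrated tests along a correlated lasso path has not been determined.

This paper determines that cost for the SPReM statistic with known $\Sigma$, up to an $o(1)$ in the exponent. The nominal level must be divided by $(\log q)^{1+o(1)}$ over bandable covariance matrices. It must be divided by $q^{1/2+o(1)}$ over all correlation matrices, which is essentially the square root of the Bonferroni factor. Both corrections are also sufficient.

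Section 2 defines the test, and Section 3 states the results. Section 4 describes the two extremal examples. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2 Sparse Projection Test

### 2.1 Model Setup and Projection Statistic

Let $\hat{\mathbf B}$ be the least squares estimate and put $Z=(\mathbf C\hat{\mathbf B})^T/\{\mathbf C(\mathbf X^T\mathbf X)^{-1}\mathbf C^T\}^{1/2}$. Under $H_0$, we have $Z\sim N(0,\Sigma)$. After rescaling the penalty, the direction of Sun et al. and the signed root of its Wald statistic are

$$w_\lambda=\operatorname*{argmin}_w\ \tfrac12w^T\Sigma w-w^TZ+\lambda\|w\|_1,\qquad \tau_\lambda=\frac{w_\lambda^TZ}{(w_\lambda^T\Sigma w_\lambda)^{1/2}},\tag{2}$$

for $\lambda>0$. We set $\tau_\lambda=0$ when $w_\lambda=0$, that is, when $\lambda\ge\|Z\|_\infty$.

Write $\Sigma=H^TH$ and $Z=H^Tx$, where $x$ is standard normal. Then (2) is a lasso problem with fit $\mu_\lambda=Hw_\lambda$. Its residual $r_\lambda=x-\mu_\lambda$ is the Euclidean projection of $x$ onto $\lambda\mathcal P$, where

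$$\mathcal P=\{r:\|H^Tr\|_\infty\le1\}$$

(Tibshirani and Taylor, 2012). Since $\tau_\lambda=x^T\mu_\lambda/\|\mu_\lambda\|$, the statistic is also well defined for singular $\Sigma$.

Let $A$ be the support of $w_\lambda$ and $P_A$ the projection onto the span of the corresponding columns of $H$. Omitting $\lambda$ when convenient, we write

$$k=|A|,\qquad d=\|\mu\|,\qquad a=\|w\|_1,\qquad U=x^T\mu .$$

**Proposition 2.1** *Both $d_\lambda$ and $\tau_\lambda$ are nonincreasing in $\lambda$. Moreover, $U=d^2+\lambda a$, and $\tau=d+\lambda a/d\le\|P_Ax\|$ whenever $d>0$.*

### 2.2 Test Procedure

For a fixed $\lambda$, the exact $p$-value is $p_\lambda=\bar F_\lambda(\tau_\lambda)$, where $\bar F_\lambda(t)=P(\tau_\lambda\ge t)$ under $H_0$. For a level $\alpha<1$, define

$$c_\lambda=\inf\{t\ge0:P(\tau_\lambda>t)\le\alpha\}.$$

Then $P(\tau_\lambda>c_\lambda)\le\alpha$, and $c_\lambda$ is nonincreasing. The event $p_\lambda\le\alpha$ implies $\tau_\lambda>0$ and $\tau_\lambda\ge c_\lambda$.

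### 2.3 Tuning Parameter Selection

Sun et al. do not specify how the rejection rate is computed from a single data set. A penalty chosen from independent data causes no inflation. A penalty chosen to favor rejection on the data being tested leads to

$$\mathrm{Size}(\Sigma,\alpha)=P(p_\lambda\le\alpha\text{ for some }\lambda>0),\tag{3}$$

understood as an outer probability. This quantity bounds the type I error of every selection rule. For a class $\mathcal C$ of $q\times q$ covariance matrices, the largest safe nominal level is

$$\alpha^*(\mathcal C)=\sup\Big\{\alpha:\ \sup_{\Sigma\in\mathcal C}\mathrm{Size}(\Sigma,\alpha)\le0.05\Big\}.$$

## 3 Asymptotic Theory

We first consider the class of Bickel and Levina (2008), which underlies Theorem 3.1 of Sun et al. For fixed $0<\varepsilon_0\le1$ and $\nu,C_1>0$, it is

$$\mathscr U=\Big\{\Sigma:\ \max_j\sum_{|j'-j|>t}|\Sigma_{jj'}|\le C_1t^{-\nu}\ \text{for all }t>0,\quad \varepsilon_0\le\lambda_{\min}(\Sigma)\le\lambda_{\max}(\Sigma)\le1/\varepsilon_0\Big\}.$$

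**Theorem 3.1** *(a) There is a constant $C=C(\varepsilon_0,\nu,C_1)$ such that, for all $q\ge2$, $0<\alpha\le1/4$ and $\Sigma\in\mathscr U$,*

$$\mathrm{Size}(\Sigma,\alpha)\le C\alpha\,(\log q)\log^{18}(1/\alpha).$$

*(b) If $\alpha_q<1$ and $\alpha_q\log q/\log\log q\to\infty$, then $\mathrm{Size}(I_q,\alpha_q)\to1$.*

In particular, at any fixed nominal level the size tends to one for independent responses. Part (b) is of the classical Darling–Erdős type. Part (a) shows that no bandable dependence makes matters substantially worse, however small $\nu$ is.

Unrestricted dependence has a much larger effect.

**Theorem 3.2** *(a) There is an absolute constant $C$ such that, for all $q\ge2$, $0<\alpha\le1/4$ and positive definite $\Sigma$,*

$$\mathrm{Size}(\Sigma,\alpha)\le C\alpha\sqrt q\,\log^{3/2}(q/\alpha).$$

*(b) For every $\delta\in(0,1/2)$, there are positive definite $q\times q$ correlation matrices $\Sigma_q$ such that*

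$$\mathrm{Size}(\Sigma_q,q^{-1/2+\delta})\to1 .$$

*This remains true when $\lambda$ is restricted to a deterministic finite grid whose largest and smallest points have ratio tending to one.*

Since $I_q\in\mathscr U$, the two theorems give the following.

**Corollary 3.3** *As $q\to\infty$, we have $\alpha^*(\mathscr U)=(\log q)^{-1+o(1)}$. For the class of all positive definite correlation matrices, $\alpha^*=q^{-1/2+o(1)}$.*

The lower bounds also apply to the bootstrap test in Section 2.4 of Sun et al.

**Corollary 3.4** *Consider the balanced Gaussian two-sample problem under $H_0$, with the covariance matrices and levels of Theorem 3.1(b) or 3.2(b). Estimate $\Sigma$ by the residual sample covariance matrix. For each fixed penalty, compute the $p$-value of the studentized SPReM statistic from its exact Rademacher wild bootstrap distribution. Then*

$$\lim_{q\to\infty}\liminf_{n\to\infty}P(\text{some penalty rejects})=1 .$$

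**Remark** When $\Sigma$ is known, a valid test is obtained by calibrating $\inf_\lambda p_\lambda$ against its own null distribution. Corollary 3.3 then describes how small its critical value can be.

## 4 Examples

Both examples provide penalties $\lambda_m$ and thresholds $t_m>0$, for $1\le m\le N$, such that

$$P(\tau_{\lambda_m}\ge t_m)<\alpha\ \text{ for every }m,\qquad P(\tau_{\lambda_m}>t_m\text{ for some }m)\to1.\tag{4}$$

This implies that the size tends to one.

### 4.1 Example 1: Independent Responses

Take $\Sigma=I_q$, $N=\lfloor\log q/(100\log\log q)\rfloor$ and $\lambda_m^2=\frac12\log q+50m\log\log q$. Successive penalties retain very different numbers of responses, which makes the statistics nearly independent.

### 4.2 Example 2: A Worst-case Correlation Matrix

We construct the polytope $\mathcal P$ directly. Let $s$ be a large constant, let $D$ be an even integer tending to infinity, and put

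$$N=2^{D/2},\qquad Q=N^2D^5,\qquad \omega=\sqrt{D/Q}=\frac1{ND^2},\qquad \beta=s^{-2/3}Q^{-1/2}.$$

Let $\psi(t)=E(|\zeta|-t)_+$ for a standard normal $\zeta$.

Take the hypercube graph on $\{0,1\}^D$, which has $N^2$ vertices, and give every edge the label $0$. Attach one loop to each vertex, and give each of the labels $1,\dots,N$ to exactly $N$ loops. We call edges and loops *links*. The coordinates of $x$ consist of:

- a block of $\lceil D^5\psi(0)/\psi(s)\rceil$ coordinates for each vertex;
- a block of $2D^4$ coordinates for each edge, making $Q$ in total;
- a block of $\lceil s^{1/2}D^3\rceil$ coordinates for each loop;
- $N$ single coordinates $x_1,\dots,x_N$.

Write $r_v$ and $r_e$ for the blocks of a vector $r$, and put $r_0=0$. Let $h=2/D$ and $h_j=1+jD\omega$ for $0\le j\le N$, so that $h_N-h_0=h/2$. For each link $e$ with label $j$ and each endpoint $v$ of $e$, impose

$$\|r_e\|_\infty\le h,\tag{5}$$

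$$\|r_v\|_\infty+\|r_e\|_\infty+\beta|r_j|\le h+h_j.\tag{6}$$

Expanding the norms gives $O(N^2D^{10})$ constraints of the form $|H_i^Tr|\le1$, with a constant depending on $s$. The vectors $H_i$ are the columns of $H$. At the end of the proof, we modify $H^TH$ to obtain a positive definite correlation matrix.

Informally, the example works as follows. The edges force all vertex blocks to be thresholded at a common level. At $\lambda_m$, the loops with label $m$ make both (5) and (6) tight, which fixes that level near $\lambda_mh_m-\beta|x_m|$. Thus $x_m$ alone moves the threshold of every vertex coordinate. For large $s$, this effect dominates all other fluctuations of the statistic, so the $m$th test is essentially a test of $|x_m|$.

## 5 Discussion

For Gaussian errors with known covariance, we have found the exponent of the correction that an unrestricted search over the SPReM penalty requires, both with and without bandability. In neither class can a fixed nominal level give a dimension-free guarantee.

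The results have several limitations. The upper bounds assume that $\Sigma$ is known, and Corollary 3.4 does not cover $q$ growing quickly with $n$. The constants are not intended for numerical calibration, and the powers of $\log\log q$ implied by the two parts of Theorem 3.1 differ. Finally, Example 2 does not have uniformly bounded eigenvalues. We do not know the answer under bounded eigenvalues without bandability.

## 6 Assumptions and Proofs

All probabilities are computed under the first assumption below. The second is used only for Theorem 3.1(a) and Lemma 6.3.

**Assumption A1.** $Z\sim N(0,\Sigma)$.

**Assumption A2.** $\Sigma\in\mathscr U$.

When $\Sigma$ is positive definite, we take $H$ square unless stated otherwise. The set of $(Z,\lambda)$ giving a sign vector $\sigma=\operatorname{sign}(w)$ is convex, and on it

$$w_A=\Sigma_{AA}^{-1}(Z_A-\lambda\sigma_A).\tag{7}$$

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{L^p}$ for the $L^p$ norm of the Euclidean length. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The letters $c,C$ denote positive constants that may change between lines. Four auxiliary lemmas appear at the end.

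**Proof of Proposition 2.1** The distance $d_\lambda$ from $x$ to $\lambda\mathcal P$ is nonincreasing. The Karush–Kuhn–Tucker (KKT) conditions give $r^T\mu=\lambda a$, which proves the identities. The bound on $\tau$ holds because $\mu$ lies in the range of $P_A$.

If $\|Hv\|\le1$, then $v^TZ-\lambda\|v\|_1\le(Hv)^T(x-r)\le d$, with equality at $v=w/d$. Apply this at $\lambda<\lambda'$ with $d_{\lambda'}>0$, and put $g=a_\lambda/d_\lambda-a_{\lambda'}/d_{\lambda'}$. We obtain $\lambda g\le\tau_\lambda-\tau_{\lambda'}\le\lambda'g$. Hence $g\ge0$ and $\tau_\lambda\ge\tau_{\lambda'}$. ∎

**Proof of Theorem 3.1(a)** Let $L=C_0\log(1/\alpha)$, where $C_0$ is sufficiently large. Until the last line, the other constants depend only on $(\varepsilon_0,\nu,C_1)$ and not on $C_0$. For a given $\lambda$, put

$$\Lambda=\lambda\vee1,\qquad K=\Lambda^2Ed_\lambda^2 .$$

*Step 1: Stability and concentration.* Let $u=w+Z-\Sigma w$, so that $w_j=\operatorname{sign}(u_j)(|u_j|-\lambda)_+$. Let $b=\Sigma_{AA}^{-1}\sigma_A$, extended by zeros. By (7), $u$ is an odd, $C$-Lipschitz function of $x$, and almost everywhere

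$$\nabla_Za=b,\qquad \partial_\lambda w=-b,\qquad\partial_\lambda a=-\|Hb\|^2,\qquad\partial_\lambda d^2=-2a.\tag{8}$$

We also have $\|Hb\|^2\asymp k$ and $a\le C\sqrt k\,d$. Lemma 6.3 gives

$$\|b\|_\infty+\|\Sigma b\|_\infty\le C,\qquad\|u_\lambda-u_{\lambda'}\|_\infty+\|w_\lambda-w_{\lambda'}\|_\infty\le C|\lambda-\lambda'|.\tag{9}$$

Since $Eu_j=0$, Gaussian concentration bounds $P(|u_j|\ge\lambda-2/\Lambda)$ by a number $\pi$ satisfying $1\vee\log(1/\pi)\ge c\Lambda^2$. Suppose that $F$ is Lipschitz and that $\partial F/\partial Z_j=0$ almost everywhere on $\{|u_j|<\lambda-2/\Lambda\}$, for every $j$. Lemma 6.4 then yields

$$\|F-EF\|_{L^p}\le Cp\,\Lambda^{-1}\|\nabla_ZF\|_{L^p},\qquad p\ge2.\tag{10}$$

Locally, $w$ depends only on $Z_A$, and $u_j$ only on $Z_j$ and $Z_A$. Thus (10) applies to Lipschitz functions of $w$. It also applies to $\|\chi(u)\|$, where $\chi$ is Lipschitz, acts coordinatewise, and vanishes for $|t|<\lambda-2/\Lambda$.

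*Step 2: Coordinates near the threshold.* We claim that, for $0<\eta\le2$,

$$P\big(\big||u_j|-\lambda\big|\le\eta/\Lambda\big)\le C\eta\,E(\Lambda^2w_j^2\wedge1).\tag{11}$$

Condition on $Z_{-j}$ and let $\zeta$ be $Z_j$ standardized by its conditional mean and variance. By (7), the slope of $u_j$ in $Z_j$ is either $1$ or $(\Sigma_{AA}^{-1})_{jj}$. Hence $u_j$ increases in $\zeta$ with slopes in $[c,C]$. Let $\zeta_\pm$ be the points where $u_j=\pm\lambda$. The event in (11) requires $\zeta$ to be within $C\eta/\Lambda$ of one of them.

If $0\notin[\zeta_-,\zeta_+]$, the conditional expectation of $\Lambda^2w_j^2\wedge1$ is at least $c$, which suffices. Otherwise $|\zeta_\pm|\le C\lambda$, so the normal density varies by a bounded factor within distance $C/\Lambda$ of each point. Beyond each point, $|w_j|\ge c|\zeta-\zeta_\pm|$. Integrating over the adjacent intervals of length $1/\Lambda$ proves (11).

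Put $K'=\sum_jE(\Lambda^2w_j^2\wedge1)\le CK$. Taking $\eta=1$ in (11) gives $Ek\le CK'$. Applying (10) to the odd function $w_j$ gives $\Lambda^2Ew_j^2\le CP(w_j\ne0)$. Therefore $K\asymp K'\asymp Ek$.

Let $M(\eta)$ count the indices with $||u_j|-\lambda|\le\eta/\Lambda$, and let $k^+$ count those with $|u_j|\ge\lambda-1/\Lambda$. Majorize these indicators by piecewise linear cutoffs with slopes $\Lambda/\eta$ and $\Lambda$, respectively. For $\eta\le1$, (10) and (11) give

$$\|\sqrt{M(\eta)}\|_{L^p}\le C(\sqrt{\eta K}+p/\eta),\qquad\|\sqrt{k^+}\|_{L^p}\le C(\sqrt K+p).\tag{12}$$

With $J=\{\sum_j(\Lambda^2w_j^2\wedge1)\}^{1/2}\le\sqrt k$, inequality (10) also gives

$$\|\Lambda d-\sqrt K\|_{L^p}+\|J-\sqrt{K'}\|_{L^p}\le Cp.\tag{13}$$

*Step 3: Reduction to short intervals.* For $\lambda\ge\lambda^*=C\sqrt{\log(q/\alpha)}$, a union bound on $\|Z\|_\infty$ gives $c_\lambda=0$. If $\lambda\le\lambda^*$ and $K\le L^3$, use $\tau\le d+C\lambda\sqrt k$ and (12)–(13) with $p=L$. Markov's inequality gives

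$$c_\lambda\le t_*:=C\lambda^*L^{3/2}.$$

For any $\lambda$ with $c_\lambda\le t_*$, apply Lemma 6.1(c) with $\delta=1/t_*$. On $\{0<\tau_\lambda\le c_\lambda\}$ we have $R\ge e^{-3/2}$, so $P(\tau_\lambda>0,\ \tau_\lambda>c_\lambda-1/t_*)\le C\alpha$. By Lemma 6.2, all these penalties together contribute at most $C\alpha t_*^2$ to the size.

It suffices to treat $\lambda\ge\underline\lambda$ with bounds independent of $\underline\lambda>0$. Put $\eta=L^{-17}$ and cover $[\underline\lambda,\lambda^*]$ by at most $C\lambda^{*2}/\eta$ intervals

$$W=[\lambda_0,\ \lambda_0+\eta/(\lambda_0\vee1)].$$

Fix one interval. From now on, $\Lambda$, $K$ and $k^+$ refer to $\lambda_0$. Since $c_\lambda$ is nonincreasing, only the case $K>L^3$ remains.

By (9), for $|\lambda-\lambda_0|\le c/\Lambda$, the support of $w_\lambda$ lies among the $k^+$ counted coordinates, and $\|w_\lambda-w_{\lambda_0}\|\le C|\lambda-\lambda_0|\sqrt{k^+}$. Thus (12)–(13) give an event $\mathcal G$ of probability at least $1-Ce^{-L}$ on which

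$$cK\le k_\lambda\le k^+\le CK,\qquad\Lambda d_\lambda\asymp\sqrt K,\qquad\text{for all }|\lambda-\lambda_0|\le c/\Lambda.\tag{14}$$

*Step 4: Regularity of the tail.* We show that, for every $t$,

$$P(\tau_{\lambda_0}>t-3\Lambda/L^2)\le CP(\tau_{\lambda_0}>t)+Ce^{-L}.\tag{15}$$

If $\lambda_0\le2$, then $d\asymp\sqrt k$ and $k\ge L$ on $\mathcal G$. In this case (15) follows from Lemma 6.1(b) and (c) with $\delta=6/L^2$.

Suppose that $\lambda_0=\Lambda>2$, and put $\Delta=1/(L\Lambda\sqrt K)$. We first bound the gain from lowering the penalty by $\Delta$. Since $\mu^THb=a$, (8) gives

$$-\partial_\lambda\tau=\frac{\lambda(\|Hb\|^2d^2-a^2)}{d^3}=\frac{\lambda\|Hb\|^2\operatorname{dist}(\mu,\mathbb RHb)^2}{d^3}.\tag{16}$$

Fix $\lambda\ge1$ and condition on the sign vector, which determines $b$. By Lemma 6.1(a), $\lambda w_A$ has density at most $C^ke^{-\|z\|_1}$ at $z$. Here the normalizing integral is bounded below by integrating over a unit cube. Integrating over a tube around a line gives

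$$P\{\operatorname{dist}(\lambda w,\mathbb Rb)\le\theta\sqrt k\mid\sigma\}\le C^k\theta^{k-1}\le e^{-k}$$

for $k\ge2$ and a small constant $\theta$.

For each $\lambda\in[\lambda_0-\Delta,\lambda_0]$, it follows that (16) is at least $c\Lambda^2\sqrt K$ on $\mathcal G$, except with probability $e^{-L}$. By Fubini's theorem and Markov's inequality, with probability $1-Ce^{-L}$ this bound holds on at least half of the interval. Monotonicity then gives

$$\tau_{\lambda_0-\Delta}\ge\tau_{\lambda_0}+c\Lambda/L\ge\tau_{\lambda_0}+3\Lambda/L^2.\tag{17}$$

Next we reproduce this change of penalty by moving the data. Let $\chi$ be odd, equal to $0$ on $[0,\Lambda-1/\Lambda]$, equal to $1$ above $\Lambda-1/(2\Lambda)$, and linear in between. Put $\xi(x)=H^{-T}\chi(u_{\lambda_0})$.

By (9), $\chi(u_{\lambda_0})$ agrees with the sign of $w_{\lambda_0-\Delta}$ on the support of the latter. The KKT conditions therefore give $w_{\lambda_0}(x+\Delta\xi)=w_{\lambda_0-\Delta}(x)$, and so

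$$\tau_{\lambda_0}(x+\Delta\xi)\ge\tau_{\lambda_0-\Delta}(x).\tag{18}$$

The field $\xi$ is $C\Lambda$-Lipschitz. For $|\gamma|\le c/\Lambda$, the map $x\mapsto x+\gamma\xi$ is a bi-Lipschitz bijection. Its Gaussian change-of-variables factor

$$R_\gamma=\det(I+\gamma\nabla\xi)\exp(-\gamma x^T\xi-\gamma^2\|\xi\|^2/2)$$

has mean one. On $\mathcal G$, the matrix $\nabla\xi$ has rank at most $CK$, and $\|\xi\|^2\le CK$. With $\Gamma=\operatorname{div}\xi-x^T\xi$, we obtain

$$\log R_\gamma=\gamma\Gamma+O(\gamma^2\Lambda^2K).$$

Markov's inequality gives $\log R_{-L\Delta}\le L$ with probability at least $1-e^{-L}$. On $\mathcal G$, this implies $\Delta\Gamma\ge-2$ and $R_\Delta\ge e^{-3}$. Finally,

$$P(\tau_{\lambda_0}>t)=E\big[R_\Delta\mathbf 1\{\tau_{\lambda_0}(x+\Delta\xi)>t\}\big].$$

Together with (17) and (18), this proves (15).

*Step 5: Increments over $W$.* Take $\lambda,\lambda'\in W$ and put $\eta'=\Lambda|\lambda-\lambda'|$. Let primes denote values at $\lambda'$. In

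$$\|H(b-b')\|^2=\sum_j(b_j-b_j')\{(\Sigma b)_j-(\Sigma b')_j\},$$

every term with $\sigma_j=\sigma_j'$ vanishes. By (9), the other terms are bounded, and there are at most $M_\lambda(\sqrt{\eta'})$ of them. Moreover, the quantity $K$ computed at $\lambda$ is at most $CK$, since $d_\lambda$ is nonincreasing.

Write $\tilde a_\lambda=a_\lambda-Ea_\lambda$. By (9), inequality (10) applies to $a_\lambda-a_{\lambda'}$. If $\eta'\ge K^{-2/3}$, then (8), (10) and (12) give

$$\Lambda\|\tilde a_\lambda-\tilde a_{\lambda'}\|_{L^L}\le CL^2\eta'^{1/4}\sqrt K .$$

For smaller $\eta'$, the same bound follows from $\Lambda|a_\lambda-a_{\lambda'}|\le C\eta'k^+$.

At the $i$th dyadic subdivision of $W$, taking the largest increment multiplies its $L^L$ norm by at most $2^{i/L}$. The series $\sum_i2^{i/L-i/4}$ is bounded for $L\ge8$. Hence, with probability at least $1-Ce^{-L}$,

$$\sup_{\lambda\in W}\Lambda|\tilde a_\lambda-\tilde a_{\lambda_0}|\le CL^2\eta^{1/4}\sqrt K,\qquad\Lambda|\tilde a_{\lambda_0}|+|\Lambda^2d_{\lambda_0}^2-K|\le CL\sqrt K .$$

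The second bound uses (10), (12) and (13).

Put $Y_\lambda=(\Lambda a_\lambda/K,\ \Lambda^2d_\lambda^2/K,\ \lambda/\Lambda)$ and $\tilde Y_\lambda=Y_\lambda-EY_\lambda$. Using $\partial_\lambda d^2=-2a$, we have, uniformly on $W$,

$$\|EY_\lambda-EY_{\lambda_0}\|\le C\eta,\qquad\|\tilde Y_{\lambda_0}\|\le\frac{CL}{\sqrt K},\qquad\|\tilde Y_\lambda-\tilde Y_{\lambda_0}\|\le\frac{CL^2\eta^{1/4}}{\sqrt K}.$$

Now $\tau_\lambda=\Lambda\sqrt K\,\Phi(Y_\lambda)$, where $\Phi(y)=\Lambda^{-2}y_2^{1/2}+y_1y_3y_2^{-1/2}$. All the points involved are bounded and have $y_2\ge1/2$. There $\Phi$ has bounded first and second derivatives. With the deterministic shift $m_\lambda=\Lambda\sqrt K\{\Phi(EY_\lambda)-\Phi(EY_{\lambda_0})\}$, it follows that

$$\sup_{\lambda\in W}|\tau_\lambda-\tau_{\lambda_0}-m_\lambda|\le C\Lambda(L^2\eta^{1/4}+L\eta)\le\Lambda/L^2.\tag{19}$$

*Step 6: Conclusion.* Inequality (19) fails with probability at most $\alpha$. Let $t_0=\inf\{t:P(\tau_{\lambda_0}>t)\le2\alpha\}$. Since $P(\tau_\lambda>c_\lambda)\le\alpha$, we have $c_\lambda-m_\lambda+\Lambda/L^2\ge t_0$ for every $\lambda\in W$.

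When (19) holds, a rejection anywhere in $W$ therefore forces $\tau_{\lambda_0}\ge t_0-2\Lambda/L^2$. By (15), the interval contributes at most $C\alpha$. Summing over the intervals and adding the contribution from Step 3,

$$\mathrm{Size}(\Sigma,\alpha)\le C\alpha L^{17}\log(q/\alpha)\le C\alpha(\log q)\log^{18}(1/\alpha).\qquad∎$$

**Proof of Theorem 3.1(b)** Use the grid of Section 4.1, and let $\pi_m=P(|\zeta|>\lambda_m)$. For large $q$,

$$\pi_m\ge q^{-1/2}/\log q,\qquad\pi_{m+1}/\pi_m\le(\log q)^{-25}.$$

Put $f_m(t)=|t|(|t|-\lambda_m)_+$ and $g_m(t)=(|t|-\lambda_m)_+^2$. Then $\tau_{\lambda_m}^2=\{\sum_if_m(Z_i)\}^2/\sum_ig_m(Z_i)$. Define $\phi_m=2f_m/Ef_m-g_m/Eg_m$, which has mean one.

Conditionally on $|\zeta|>\lambda$, the variable $\lambda(|\zeta|-\lambda)$ converges, with all moments, to a standard exponential variable $T$ as $\lambda\to\infty$. Since $E(2T-T^2/2)^2=2$, we obtain

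$$v_m^2:=\operatorname{Var}\phi_m\sim2/\pi_m,\qquad E|\phi_m|^j\le C\pi_m^{1-j}\quad(j=3,4).$$

For $m<m'$, Hölder's inequality gives $|E\phi_m\phi_{m'}|\le\|\phi_m\|_{L^4}\|\phi_{m'}\|_{L^2}\pi_{m'}^{1/4}$. The correlations are therefore $O((\log q)^{-6})$. The normal law with this correlation matrix is within $o(1)$ of $N(0,I_N)$ in total variation.

By Chebyshev's inequality, the sums of $f_m$ and $g_m$ have relative errors at most $(q\pi_m)^{-1/3}$, for all $m$, with probability $1-O(q^{-c})$. Put $\bar\tau_m^2=q(Ef_m)^2/Eg_m$. On this event, Taylor expansion gives

$$Y_m:=\frac{\sqrt q}{v_m}\log\frac{\tau_{\lambda_m}^2}{\bar\tau_m^2}=\frac1{v_m\sqrt q}\sum_i\{\phi_m(Z_i)-1\}+O(q^{-c}).$$

For $q$ independent copies of a centered vector $\xi\in\mathbb R^N$ with identity covariance, the normal approximation error over convex sets is at most $CN^{1/4}E\|\xi\|^3/\sqrt q$ (Bentkus, 2003). After standardization, this error is $O(q^{-c})$ here.

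Let $z$ be the upper $\alpha_q/2$ normal quantile. Then

$$P(Y_m\ge z)\le\alpha_q/2+O(q^{-c})<\alpha_q,\qquad P(\max_mY_m\le z)\le(1-\alpha_q/2)^N+o(1)\to0 .$$

This is (4). ∎

**Proof of Theorem 3.2(a)** Put $L=\log(q/\alpha)$. Gaussian concentration and a union bound over supports give $\|P_Ax\|\le4\sqrt{|A|L}$ for all $A$, except with probability $\sum_{k\ge1}q^ke^{-3kL}\le e^{-L}$.

Fix $\lambda$. Work on this event and the event of Lemma 6.1(b), with $\tau>0$. If $k<16L$, then $\tau\le16L$. If $k\ge16L$, then

$$U\ge k/2,\qquad d=U/\tau\ge\tfrac18\sqrt{k/L},\qquad U-k+1\le3\sqrt{kL}.$$

In either case, Lemma 6.1(c) with $\delta=1/L$ gives $R\ge c$ for an absolute constant $c$. Thus

$$P(\tau_\lambda>0,\ \tau_\lambda>c_\lambda-1/L)\le C\alpha+3e^{-L}\le C\alpha .$$

Since $\tau_\lambda\le\|x\|$, we have $c_\lambda\le\sqrt q+\sqrt{2L}$. Lemma 6.2 bounds the size by $C\alpha L(\sqrt q+\sqrt L)$. ∎

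**Proof of Theorem 3.2(b)** Use the polytope of Section 4.2, and put $z=(1-\delta/2)\sqrt{2\log N}$. In this proof, $c$, $C$, $O(\cdot)$ and $\asymp$ involve absolute constants, while $O_s(\cdot)$ and $o(1)$ may depend on $s$. Statements hold for sufficiently large $s$ and $D\ge D_0(s)$.

For a vertex or link block, let $f_v(t)$ or $f_e(t)$ be the sum of $(|x_i|-t)_+$ over the block. Let $F(t)=\sum_vf_v(t)$, and let $F_j(t)$ be the sum of $f_e(t)$ over links with label $j$.

*Step 1: The grid.* For $1\le m\le N$, define the deterministic levels

$$\bar S=\lambda h_m-\beta z,\qquad\bar B_j=\lambda\{h-(h_m-h_j)_+\}.$$

Choose $\lambda=\lambda_m$ to satisfy

$$EF(\bar S)-\sum_{j=0}^{m-1}EF_j(\bar B_j)=\tfrac12EF_m(\bar B_m).\tag{20}$$

Such a choice exists. Indeed, the loops contain $o(Q)$ coordinates and $\bar B_j\to0$. The difference between the two sides, divided by $Q$, thus tends to $\psi(0)\{\psi(\lambda)/\psi(s)-1\}$, uniformly in $m$ and $\lambda\in[s-1,s+1]$. The intermediate value theorem gives solutions with $\max_m|\lambda_m-s|\to0$.

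*Step 2: A good event.* As $s\to\infty$, we have $E(|\zeta|-s)_+^j\sim j!\,s^{-j}P(|\zeta|>s)$. Hence the expected number of vertex coordinates with $|x_i|>s$ is of order $sQ$.

Let $\mu^\circ$ be obtained by soft-thresholding the vertex blocks at $\bar S$ and the link blocks with label $j$ at $\bar B_j$, with all other coordinates zero. Put $U^\circ=x^T\mu^\circ$ and $V^\circ=\|\mu^\circ\|^2$. The same tail formula gives

$$\bar U:=EU^\circ\asymp sQ,\qquad\bar V:=EV^\circ\asymp Q,$$

$$\operatorname{Var}U^\circ\le CsQ,\qquad\operatorname{Var}V^\circ+\operatorname{Var}F(\bar S)\le CQ .$$

All these quantities are sums of independent subexponential variables. Bernstein's inequality and a union bound give an event $\mathcal E$ of probability at least $1-N^{-2}$ on which, for every $m$:

1. We have $|x_j|\le3\sqrt D$ for $1\le j\le N$. The same holds for one further standard normal coordinate $x_*$, used in Step 5.
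2. The sum of $|x_i|$ over link coordinates is at most $2Q$. For $|t-s|\le1/s$, the number of vertex coordinates with $|x_i|>t$ is of order $sQ$.
3. The variable $F(\bar S)-\sum_{j<m}F_j(\bar B_j)$ and every $F_j(\bar B_j)$ are within $CQ\omega$ of their means. Also $F(\bar S)\asymp Q$.
4. Each $f_v(\bar S)$, and each $f_e(\bar B_j)$ for a link with label $j$, is within $C(D\times\text{block size})^{1/2}$ of its mean.
5. We have $U^\circ/\bar U=1+O(\omega)$ and $V^\circ/\bar V=1+O(\omega)$.

For the next two steps, work on $\mathcal E$, fix $m$, and put $\lambda=\lambda_m$.

*Step 3: The exact projection.* For $\rho\in[0,3\sqrt D]^m$, put $\rho_0=0$ and define

$$S=\lambda h_m-\beta\rho_m,\qquad B_j=\begin{cases}\lambda(h+h_j)-S-\beta\rho_j,&j<m,\\ \lambda h,&j\ge m,\end{cases}$$

$$\Theta_j=F_j(B_j)\ \ (j<m),\qquad\Theta_m=F(S)-\sum_{j<m}\Theta_j,\qquad\Theta_j=0\ \ (j>m).$$

The levels $S$ and $B_j$ differ from $\bar S$ and $\bar B_j$ by at most $3\beta\sqrt D=3s^{-2/3}\omega$. For $j\ge1$, we have $EF_j(\bar B_j)=\{\psi(0)+o(1)\}s^{1/2}Q\omega$. Equation (20) and properties 2 and 3 give

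$$\Theta_m=\tfrac12EF_m(\bar B_m)+O(s^{1/3}Q\omega).$$

For large $s$, it follows that $0\le\Theta_m\le F_m(B_m)$ and that $0\le\Theta_j\le Cs^{1/2}Q\omega$ for all $j\ge1$.

Thus $\rho\mapsto((|x_j|-\beta\Theta_j)_+)_{j=1}^m$ is a continuous map of the box into itself. By Brouwer's theorem, we may take $\rho$ to be a fixed point. In particular,

$$|x_m|-Cs^{-1/6}\sqrt D\le\rho_m\le|x_m|.\tag{21}$$

Define $r$ by clipping vertex coordinates to $[-S,S]$, clipping link coordinates with label $j$ to $[-B_j,B_j]$, and setting $r_j=\operatorname{sign}(x_j)(|x_j|-\beta\Theta_j)_+$. By property 4, every block attains its clipping level.

Since $\lambda(h_{j+1}-h_j)=\lambda D\omega$ is much larger than $\beta\sqrt D$, we have $0<B_j\le\lambda h$ and $r\in\lambda\mathcal P$. After scaling by $\lambda$, constraint (5) is tight for labels $j\ge m$, and (6) is tight for labels $j\le m$.

Note that $x_v-r_v\in f_v(S)\,\partial\|r_v\|_\infty$, and likewise for links. To prove that $r$ is the projection, it therefore suffices to find nonnegative multipliers $\theta_e$ for (5) and $\theta_{ve}$ for (6), supported on tight constraints, such that

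$$\sum_{e\ni v}\theta_{ve}=f_v(S),\qquad\theta_e+\sum_{v\in e}\theta_{ve}=f_e(B_{\mathrm{label}(e)}),\qquad\sum_{\mathrm{label}(e)=j}\theta_{ve}=\Theta_j\ \ (j\ge1).\tag{22}$$

For a loop with label $j$, take $\theta_{ve}=f_e(B_j)\Theta_j/F_j(B_j)$ and $\theta_e=f_e(B_j)-\theta_{ve}$. For an edge, take $\theta_e=0$ and initially give $f_e(B_0)/2$ to each endpoint. Only the first equation of (22) remains to be arranged.

Let $\Xi_v=f_v(S)-\sum_{e\ni v}\theta_{ve}$. The definition of $\Theta_m$ gives $\sum_v\Xi_v=0$. By property 4, all $\Xi_v$ are within $O_s(D^{7/2})$ of a common number. Here the $D$ incident edges contribute $O(D^{7/2})$, the vertex and its loop contribute $O_s(D^3)$, and the changes of level contribute $o(1)$. Hence $\max_v|\Xi_v|=O_s(D^{7/2})$, while every initial edge multiplier is $\{\psi(0)+o(1)\}D^4$.

We remove the imbalances by the dimension-exchange method of Cybenko (1989). Process the $D$ coordinate directions in turn. On each edge $e=\{v,v'\}$ in the current direction, transfer $(\Xi_v-\Xi_{v'})/2$ from $\theta_{v'e}$ to $\theta_{ve}$. This replaces the two imbalances by their average, so after $D$ rounds they all vanish.

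Each edge is used once, and its transfer is at most the initial $\max_v|\Xi_v|$. The multipliers therefore remain nonnegative. This proves (22), and so $\mu_{\lambda_m}=x-r$.

*Step 4: The statistic.* Compare $\mu_{\lambda_m}$ with $\mu^\circ$. The changes of the link levels alter $U$ and $d^2$ by $O(Q\omega)$. The single coordinates contribute $O(ND)=o(Q\omega)$.

The vertex part of $d^2$ has derivative $-2F(t)=O(Q)$ in its level $t$. The vertex part of $U$ has derivative

$$-\sum_{i\text{ in vertex blocks}}|x_i|\mathbf 1\{|x_i|>t\}\le-cs^2Q .$$

Since $\bar S-S=\beta(\rho_m-z)$, we obtain

$$\frac{d^2}{\bar V}=1+O(\omega),\qquad\frac U{\bar U}=1+\kappa\,\omega\,\frac{\rho_m-z}{\sqrt D}+O(\omega),$$

for a random number $\kappa\ge cs^{1/3}$. Put $t_m=\bar U/\sqrt{\bar V}$. In view of (21),

$$\operatorname{sign}(\tau_{\lambda_m}-t_m)=\operatorname{sign}(|x_m|-z)\quad\text{whenever}\quad\big||x_m|-z\big|\ge Cs^{-1/6}\sqrt D.\tag{23}$$

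Fix $s$ so large that the last quantity is at most $(\delta/4)\sqrt{2\log N}$. This is possible because $2\log N=D\log2$. Then

$$P(\tau_{\lambda_m}\ge t_m)\le N^{-2}+N^{-(1-3\delta/4)^2}\le2N^{-1+3\delta/2}.\tag{24}$$

On the other hand, $\max_m|x_m|\ge(1-\delta/4)\sqrt{2\log N}$ with probability tending to one. By (23), some $\tau_{\lambda_m}$ exceeds $t_m$ with probability tending to one.

*Step 5: Standardization and positive definiteness.* Let $R_0^2=1+\max_i\|H_i\|^2$. Adjoin the coordinate $x_*$, and replace each column $H_i$ by the two columns

$$\big(H_i,\ \pm\sqrt{R_0^2-\|H_i\|^2}\big).$$

On $\mathcal E$, any solution $w$ of the original problem satisfies

$$\|w\|_1=r^T\mu/\lambda\ge SF(S)/\lambda\ge cQ\ge|x_*| .$$

We can thus split each $w_i$ between its two copies, preserving its sign, so that the new coordinate of the fit equals $x_*$. The residual is then $(r,0)$, and the KKT conditions still hold. Both $U$ and $d^2$ increase by $x_*^2=o(Q\omega)$, so (23) is unaffected. Dividing all columns and penalties by $R_0$ gives unit diagonal.

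Given $q$, take the largest even $D$ for which there are at most $q$ columns, and repeat a column to reach exactly $q$. Then $N=q^{1/2-o(1)}$, and the bound in (24) is $o(q^{-1/2+\delta})$.

Finally, stack $\gamma I_q$ below $H$, divide by $\sqrt{1+\gamma^2}$, and extend $x$ by independent normal coordinates. The resulting Gram matrix is a positive definite correlation matrix. As $\gamma\to0$, the fits converge pointwise, because the minimizers have bounded $L_1$ norm and the limiting fit is unique. On $\mathcal E$ that fit is nonzero, so the $N$ statistics converge too.

The inequalities expressed by (23) are strict. For sufficiently small $\gamma=\gamma_q$, they persist outside an event of probability $N^{-2}$. This proves (4) with $\alpha=q^{-1/2+\delta}$. The assertion about the grid follows from $\max_m|\lambda_m-s|\to0$. ∎

**Proof of Corollary 3.4** Fix $q$ and use the penalties $2\lambda_m/\sqrt n$ on the scale of the difference of sample means. The residual covariance estimate and the normalized sandwich estimate converge to $\Sigma$, in both the original and the bootstrap samples. By the conditional central limit theorem, the bootstrap version of $Z$ converges to $N(0,\Sigma)$.

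Each statistic is continuous in $Z$ and in the two covariance estimates, except on the null set $\{\|Z\|_\infty=\lambda_m\}$. Thus the statistics converge jointly to $(\tau_{\lambda_m}^2)_m$, as do their bootstrap versions. By (4) and the portmanteau theorem, each bootstrap probability of $[t_m^2,\infty)$ is below the nominal level with probability tending to one. The lower limit of the rejection probability is therefore at least $P(\tau_{\lambda_m}>t_m\text{ for some }m)$, which tends to one with $q$. ∎

Part (a) of the first lemma is a case of the augmented lasso density of Zhou (2014). Part (b) is a conditional concentration form of the degrees-of-freedom identity $EU=Ek$; compare Bellec and Zhang (2021).

**Lemma 6.1** *Let $\Sigma$ be positive definite and $\lambda>0$.*

*(a) Given a nonzero sign vector, $w_A$ has density proportional to $\exp(-\lambda\|w_A\|_1-w_A^T\Sigma_{AA}w_A/2)$ on its orthant.*

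*(b) For $L>0$, with probability at least $1-2e^{-L}$, we have $k-2\sqrt{kL}\le U\le k+2\sqrt{kL}+2L$.*

*(c) For $\delta>0$ and real $t$, we have $P(\tau>t)\ge E[R\,\mathbf 1\{\tau>0,\ \tau>t-\delta\}]$, where*

$$\log R\ge-\frac{\delta^2}2-\min\Big\{\delta\tau,\ \frac\delta d(U-k+1)+\frac{k\delta^2}{2d^2}\Big\}.$$

**Proof** The points with a given sign vector form a cell of the form $x=r+\mu$. Here $r$ ranges over a face of $\lambda\mathcal P$, and $\mu$ ranges over a $k$-dimensional cone orthogonal to the directions of that face. Since $r^T\mu=\lambda\|w\|_1$, the Gaussian density factorizes on the cell. This proves (a).

For $\epsilon>-1$, the map $\mu\mapsto(1+\epsilon)\mu$ is a bijection of the cell with Jacobian $(1+\epsilon)^k$. Using $d^2\le U$, we get

$$1=E\big[(1+\epsilon)^ke^{-\epsilon U-\epsilon^2d^2/2}\mid\sigma\big]\ge(1+\epsilon)^kE\big[e^{-(\epsilon+\epsilon^2/2)U}\mid\sigma\big].$$

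Thus $E(e^{\theta U}\mid\sigma)\le(1-2\theta)^{-k/2}$ for all $\theta<1/2$. The right side is the moment generating function of $\chi^2_k$, and the usual Chernoff bounds (Laurent and Massart, 2000) give (b).

The map $\mu\mapsto(1+\delta/d)\mu$ is injective on each cell with $k\ge1$, preserves the cell, and increases $\tau$ by $\delta$. Its change-of-variables factor is

$$R=(1+\delta/d)^{k-1}e^{-\delta\tau-\delta^2/2}.$$

Part (c) follows from $\tau=U/d$ and $\log(1+\epsilon)\ge\max(0,\epsilon-\epsilon^2/2)$ for $\epsilon\ge0$. ∎

**Lemma 6.2** *Suppose that every $\lambda$ in a set satisfies $c_\lambda\le t_*$ and $P(\tau_\lambda>0,\ \tau_\lambda>c_\lambda-\delta)\le\epsilon$. Then the probability of a rejection at some $\lambda$ in the set is at most $(1+t_*/\delta)\epsilon$.*

**Proof** Group the penalties according to $i=\lfloor c_\lambda/\delta\rfloor$. Within a group, rejection at $\lambda$ implies the event $\{\tau_\lambda>0,\ \tau_\lambda\ge i\delta\}$, which has probability at most $\epsilon$. These events are nested by Proposition 2.1, so their union also has probability at most $\epsilon$. ∎

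The next lemma is a form of Wiener's lemma for matrices (Jaffard, 1990). The proof uses the device of Brandenburg (1975).

**Lemma 6.3** *Under Assumption A2, $\|\Sigma\|_\infty+\max_A\|\Sigma_{AA}^{-1}\|_\infty\le C(\varepsilon_0,\nu,C_1)$.*

**Proof** For a symmetric matrix $B$, define

$$[B]=\sup_{t\ge0}(1+t)^\nu\max_i\sum_{|i-j|\ge t}|B_{ij}|.$$

Then $\|B\|\le\|B\|_\infty\le[B]$, and $[\Sigma]\le C$. Splitting the row sums gives

$$\|B\|_\infty\le\sqrt{2t+1}\,\|B\|+(1+t)^{-\nu}[B],\qquad[B^2]\le2^{\nu+1}[B]\,\|B\|_\infty .$$

Optimizing over $t$ yields $[B^2]\le C[B]^{2-\theta}\|B\|^\theta$, where $\theta=2\nu/(2\nu+1)$.

Take $B=I_A-\varepsilon_0\Sigma_{AA}$, extended by zeros. Then $\|B\|\le\rho:=1-\varepsilon_0^2/2$ and $[B]\le C$. The numbers $y_i=[B^{2^i}]/\rho^{2^i}$ satisfy $y_{i+1}\le Cy_i^{2-\theta}$, so $\log y_i\le C(2-\theta)^i$. Hence $\|B^{2^i}\|_\infty\le1/2$ for some $i$ depending only on $(\varepsilon_0,\nu,C_1)$. The Neumann series for $\Sigma_{AA}^{-1}$ completes the proof. ∎

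The last lemma is an $L^p$ version of the hypercontractive argument behind the inequality of Talagrand (1994).

**Lemma 6.4** *Let $F$ be a Lipschitz function of a standard normal vector, with $\nabla F=HG$. Suppose that each $G_j$ vanishes outside an event $E_j$ of probability at most $\pi\in(0,1]$. Then, for $p\ge2$,*

$$\|F-EF\|_{L^p}\le\frac{Cp\,\|H\|}{\{1\vee\log(1/\pi)\}^{1/2}}\,\|G\|_{L^p}.$$

**Proof** Realize the normal vector as $B_1$ for a Brownian motion $B_t$. The Clark–Ocone formula, the Burkholder–Davis–Gundy inequality with constant $C\sqrt p$, and Minkowski's inequality give

$$\|F-EF\|_{L^p}^2\le Cp\,\|H\|^2\int_0^1\|E(G\mid B_t)\|_{L^p}^2\,dt .$$

Gaussian hypercontractivity (Nelson, 1973) states that $\|E\{f(B_1)\mid B_t\}\|_{L^2}\le\|f\|_{L^{1+t}}$. With Hölder's inequality, it shows that the linear map

$$G\mapsto\big(E(G_j\mathbf 1_{E_j}\mid B_t)\big)_j$$

has norm at most $\pi^{(1-t)/4}$ on $L^2(\ell_2)$. It has norm at most one on $L^\infty(\ell_2)$. By Riesz–Thorin interpolation, its norm on $L^p(\ell_2)$ is at most $\pi^{(1-t)/(2p)}$. Finally, $\int_0^1\pi^{(1-t)/p}dt\le p/\{1\vee\log(1/\pi)\}$. ∎
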